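# Convergence, Oscillation and Worst-Case Hardness of Local Linear Global Partial Likelihood

Claude

*Autonomous unpublished manuscript*

The global partial likelihood estimator of Chen, Guo, Sun and Wang (2010) for the model $\lambda(t|x)=\exp\{\psi(x)\}\lambda_0(t)$ is defined by an iteration. Convergence was proved for local constant fitting and left open for local linear fitting. We show that a computational lower bound separates the two cases. For worst-case data with one covariate, approximately solving the local linear equations is PPAD-hard, even when a solution of polynomially bounded range is known to exist. The same problem for local constant fitting needs only polynomially many averaged iterations. Failure also occurs in random samples. For every fixed bandwidth $h\le 1/50$ there are smooth covariate and censoring distributions under which, in the ordinary Cox model $\psi(x)=x$, the centered local linear iteration started at zero almost surely fails to converge in all large samples. In the other direction, suppose that the model is fixed and smooth, complete follow-up has positive probability at every covariate value, $h\to0$ and $nh/\log n\to\infty$. Then, with probability tending to one, the centered iteration of any fixed polynomial order is a global contraction.

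KEY WORDS: Computational lower bound; Cox model; Fixed point; Local linear smoothing; PPAD.

## 1. INTRODUCTION

The partial likelihood of Cox (1972) is log-concave, so its maximizer is easy to compute. This guarantee can be lost when the covariate effect is smoothed. Consider a survival time $T$ whose hazard, given a scalar covariate $X=x$, is

$$\lambda(t|x)=\exp\{\psi(x)\}\lambda_0(t), \tag{1}$$

with both $\psi$ and $\lambda_0$ unknown. Tibshirani and Hastie (1987), Fan, Gijbels and King (1997) and Chen and Zhou (2007) estimated $\psi$ by maximizing local partial likelihoods. Chen, Guo, Sun and Wang (2010, hereafter CGSW) retained the whole risk set and developed a semiparametric efficiency theory for linear functionals of $\psi$. Their algorithm alternates between a Breslow estimate and a local likelihood fit, an idea also found in Gentleman and Crowley (1991). Chen, Lin and Zhou (2012) extended the method to varying coefficients.

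The two halves of this algorithm do not maximize a common criterion. CGSW proved convergence for local constant fitting in Appendix B of their technical report. Their efficiency theory concerns local linear fitting, for which they observed convergence in every simulation but had no proof (their Remark 3). We know of no later proof or counterexample. The nearest results are sufficient conditions for other alternating schemes. These cover backfitting with symmetric smoothers (Buja, Hastie and Tibshirani, 1989), local polynomial backfitting (Opsomer and Ruppert, 1997) and smooth backfitting of hazards (Hiabu, Mammen, Martínez-Miranda and Nielsen, 2021).

This paper shows how far the convergence result can be extended. For a fixed smooth model with complete follow-up possible at every $x$, and a shrinking bandwidth, it extends to all polynomial orders if the iterates are centered (Theorem 1). Three further extensions fail.

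First, centering cannot be replaced by fixing one fitted value at zero, as in the original statement of the algorithm. If $\psi''>0$ and $nh^3/\log n\to\infty$, that version fails from every initial value with probability tending to one (Theorem 2). Second, no bandwidth is small enough for all smooth models, even if $\psi$ is linear (Theorem 3). Third, on arbitrary data no change of algorithm gives a polynomial-time guarantee, unless every problem in the class PPAD can be solved in polynomial time (Theorem 4). Thus solving the equations of a one-dimensional kernel estimator can be as hard as finding a Nash equilibrium.

The last two results come from one construction, which makes the iteration simulate a network of logical gates. The networks are of the kind used to model gene repression, including the oscillator of Elowitz and Leibler (2000) and the switch of Gardner, Cantor and Collins (2000). The hard problem we reduce from is due to Deligkas, Fearnley, Hollender and Melissourgos (2022). The unstable price adjustments of Scarf (1960) are a precedent in economics. What is new is the realization of such networks by censored survival data.

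Section 2 defines the iteration. Section 3 treats shrinking bandwidths, and Section 4 gives the counterexample and the lower bound. Section 5 discusses their scope. The proofs are in the Appendix.

## 2. THE GLOBAL PARTIAL LIKELIHOOD ITERATION

Let the censoring time $C$ be independent of $T$ given $X$. Put $\tilde T=\min(T,C)$, $\delta=I(T\le C)$ and $Y(t)=I(\tilde T\ge t)$. Write $\mathbb P_n$ for the empirical measure of the data $(X_i,\tilde T_i,\delta_i)$, $i=1,\dots,n$. A trial link function $\eta$ gives the Breslow estimate

$$\Lambda_\eta(t)=\int_0^t\frac{\mathbb P_n(\tilde T\in ds,\ \delta=1)}{\mathbb P_n[Y(s)\exp\{\eta(X)\}]}. \tag{2}$$

Fix a kernel $K$, a bandwidth $h$ and an order $p\ge0$. At a point $x$, let $u=(X-x)/h$ and $U=(1,u,\dots,u^p)^\top$. For a cumulative hazard $\Lambda$, let $S_p\Lambda(x)$ be the first coordinate of the maximizer of

$$L(\vartheta)=h^{-1}\mathbb P_n\big[K(u)\{\delta\,\vartheta^\top U-\Lambda(\tilde T)\exp(\vartheta^\top U)\}\big], \tag{3}$$

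whenever the maximizer exists and is unique. One step of the iteration is

$$\mathcal T_p\eta=S_p\Lambda_\eta .$$

For $p=1$, the score equations of (3) are equations (6) and (7) of CGSW. Note that $\mathcal T_p(\eta+c)=\mathcal T_p\eta+c$ for every constant $c$.

There are two ways to handle the unidentified constant. The *pinned algorithm*, stated in Section 2 of CGSW, updates $\eta$ at $X_1,\dots,X_{n-1}$ and keeps $\eta(X_n)=0$. The *centered algorithm* updates all $n$ values and then subtracts their mean, which is the normalization in their simulations.

Let $\operatorname{osc}(\eta)=\max_i\eta(X_i)-\min_i\eta(X_i)$. Call $\eta$ an *$\epsilon$-solution* if

$$\operatorname{osc}(\mathcal T_p\eta-\eta)\le\epsilon, \tag{4}$$

and a *solution* if (4) holds with $\epsilon=0$. Up to an additive constant, the solutions are the fixed points of the centered algorithm.

## 3. ASYMPTOTIC THEORY

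Conditions (C1)–(C4) are listed in the Appendix. They require a smooth model with $X\in[0,1]$, a kernel such as the Epanechnikov or biweight, and a bandwidth with $h\to0$ and $nh/\log n\to\infty$. They also require

$$p_*=\min_x P(\tilde T\ge\tau\mid X=x)>0,$$

where $\tau$ is the end of follow-up. The local constant proof of CGSW likewise uses subjects with complete follow-up in every window.

**Theorem 1.** *Assume (C1)–(C4). Fix $p\ge0$ and $\rho\in(1-p_*,1)$. With probability tending to one, $\mathcal T_p\eta$ is defined for every $\eta$, and*

$$\operatorname{osc}(\mathcal T_p\eta'-\mathcal T_p\eta)\le\rho\operatorname{osc}(\eta'-\eta)\quad\text{for all }\eta,\eta'.$$

*On this event there is exactly one solution $\hat\psi$ up to an additive constant, and the centered algorithm converges geometrically from every initial value. Moreover, $\operatorname{osc}(\hat\psi-\psi)\to0$ in probability.*

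Remark 1. For $p\ge1$, individual smoothing weights can be negative. The proof shows that their sum over every risk set is nevertheless positive. Only these sums enter the iteration.

The solution satisfies $\mathcal T_p\hat\psi=\hat\psi+c_n$ for a random constant $c_n$, which need not vanish. Let $\mu=\int u^2K(u)du$ and $b=E\{\psi''(X)\mid\delta=1\}$.

**Theorem 2.** *Assume (C1)–(C4), $p=1$ and $nh^3/\log n\to\infty$. Then*

$$c_n=\tfrac12\mu bh^2+o_p(h^2).$$

*If $b\ne0$, then with probability tending to one no $\eta$ satisfies $\mathcal T_1\eta=\eta$ at all the $X_i$. If $b>0$, then with probability tending to one the pinned algorithm fails to converge for every initial value.*

Remark 2. Theorem 2 applies to $\psi(x)=x^2$ with $h=n^{-1/5}$. The proofs in CGSW start from a root of $\mathcal T_1\eta=\eta$, so that definition has to be relaxed to allow the constant $c_n$. This difficulty concerns only the normalization. Those in the next section persist after centering.

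## 4. OSCILLATION AND A COMPUTATIONAL LOWER BOUND

A linear link is reproduced by local linear fitting without smoothing bias. One might therefore expect convergence at any fixed bandwidth in the ordinary Cox model.

**Theorem 3.** *Let $K$ satisfy (C1), let $p=1$, and fix $0<h\le1/50$. There is a model (1) with $\psi(x)=x$ that satisfies (C2) and (C3) and has the following property. Almost surely, for all sufficiently large $n$, the centered algorithm started at $\eta=0$ is well defined and bounded but does not converge.*

The baseline hazard and the covariate and censoring distributions may depend on $K$ and $h$, but not on $n$. The covariate density is positive and infinitely differentiable.

We next allow any algorithm. The class PPAD of search problems was introduced by Papadimitriou (1994). Finding a Nash equilibrium of a two-player game is complete for it (Chen, Deng and Teng, 2009).

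Call a data set, together with its bandwidth, *admissible for order $p$* if $\mathcal T_p\eta$ is defined at all observed covariate values for every $\eta$, and a solution with oscillation at most $n$ exists. Inputs are rational, subjects are listed one by one, and covariates lie in $[0,1]$ and may be tied.

**Theorem 4.** *Let $K$ satisfy (C1), let $p=1$, and fix $\gamma>0$.*

*(i) Finding an $n^{-\gamma}$-solution for an admissible data set is PPAD-hard.*

*(ii) For some $c>0$ and arbitrarily large $n$, there are admissible data sets with at least $2^{n^c}$ solutions, no two of which differ by a constant.*

The lower bound is sharp in the polynomial order.

**Proposition 1.** *For data admissible for order $0$, the averaged iteration $\eta\mapsto(\eta+\mathcal T_0\eta)/2$, started at zero, gives an $n^{-\gamma}$-solution after $\lceil6n^{2+2\gamma}\rceil$ steps.*

Remark 3. Since $\gamma$ may be arbitrarily small, the hardness does not come from demanding high precision. The proof also allows $h$ to be of order $n^{-1/5}$ or $n^{-1/3}$.

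Remark 4. The mechanism is extrapolation. Place a small group of subjects to the left of two large groups. Lowering the failure rate of the far group raises the fitted rate of the small one. If the far group is near the edge of the kernel window, its own fitted rate is almost unaffected by the small group. The three groups then act as a one-way inverting amplifier, and the common Breslow estimate connects amplifiers in different windows.

## 5. CONCLUDING REMARKS

Under (C1)–(C4), the centered algorithm is asymptotically reliable at every polynomial order. For local linear fitting this reliability comes from the sampling model and the shrinking bandwidth. The equations themselves do not provide it.

Theorem 3 uses strongly covariate-dependent censoring, and Theorem 4 is a worst-case statement. The constants and polynomial degrees in both constructions are large and have not been optimized. Neither theorem says that failure is common in applications, and neither contradicts efficiency in a fixed smooth model with a shrinking bandwidth. We have not determined whether Theorem 3 can hold with censoring independent of $X$.

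## APPENDIX: PROOFS

### A.1. Regularity conditions and a uniform bound

(C1) $K$ is a symmetric probability density, positive on $(-1,1)$ and zero elsewhere. It is the indefinite integral of a function of bounded variation.

(C2) $X$ has a positive, continuously differentiable density $f$ on $[0,1]$, and $\psi$ is twice continuously differentiable there.

(C3) $\tilde T\le\tau<\infty$ and $0<\Lambda_0(\tau)<\infty$, where $\Lambda_0(t)=\int_0^t\lambda_0$. The function $P(t|x)=P(\tilde T\ge t\mid X=x)$ and its first two $x$-derivatives are continuous on $[0,\tau]\times[0,1]$, and $p_*>0$.

(C4) $h\to0$ and $nh/\log n\to\infty$.

Write $\mathbb P$ for the law of one observation, TV for total variation, and $r_n=\{\log n/(nh)\}^{1/2}$. Let $\mathcal L$ be the class of distribution functions on $[0,\tau]$.

**Lemma 1.** Under (C2)–(C4),

$$|(\mathbb P_n-\mathbb P)\{g(X)W\}|\le \operatorname{TV}(g)\,O_p(hr_n).$$

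A single $O_p$ term serves for all $g:\mathbb R\to\mathbb R$ that vanish outside an interval of length $2h$, and all $W$ of the form $\delta$, $Y(t)$, or $\Lambda(\tilde T)$ with $\Lambda\in\mathcal L$.

*Proof.* First let $g$ be the indicator of an interval and $W=\delta$ or $Y(t)$. These products have variance $O(h)$ and are covered by polynomially many brackets of probability $O(1/n)$. Bernstein's inequality and a union bound give the claim.

On its supporting interval, a general $g$ is a difference of two monotone functions bounded by $\operatorname{TV}(g)$. Each is a mixture of interval indicators. Finally, $\Lambda(\tilde T)=\int Y(t)d\Lambda(t)$. ∎

### A.2. Proof of Theorem 1

*Step 1. The local fits.* Multiplying $\Lambda$ by a constant only shifts $S_p\Lambda$, so take $\Lambda\in\mathcal L$. Define

$$\pi(x)=P(\delta=1\mid X=x)=e^{\psi(x)}\int_0^\tau P(t|x)d\Lambda_0(t),$$

$$\bar P(x)=\int P(t|x)d\Lambda(t)\in[p_*,1],\qquad a(x)=\log\{\pi(x)/\bar P(x)\}.$$

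Let $\mathcal Z(x)=\{u\in[-1,1]:x+hu\in[0,1]\}$ and $\Omega(x)=\int_{\mathcal Z(x)}K(u)UU^\top du$. For $h\le1/2$, the eigenvalues of $\Omega(x)$ are bounded away from zero.

By Lemma 1, $L$ and its first two derivatives differ by $o_p(1)$ from those of

$$f(x)\int_{\mathcal Z(x)}K(u)\{\pi(x)\vartheta^\top U-\bar P(x)e^{\vartheta^\top U}\}du,$$

uniformly in $x$, $\Lambda\in\mathcal L$ and bounded $\vartheta$. This function is maximized at $a(x)\mathbf e$, where $\mathbf e=(1,0,\dots,0)^\top$. Its Hessian there is $-f\pi\Omega$.

Since $L$ is concave, with probability tending to one it has a unique maximizer for all $x$ and $\Lambda$. Uniformly in both,

$$\hat\vartheta=a(x)\mathbf e+o_p(1),\qquad A:=-L''(\hat\vartheta)=f\pi\Omega+o_p(1). \tag{A.1}$$

*Step 2. The derivative.* For bounded $\chi$, replace $d\Lambda(t)$ by $e^{-s\chi(t)}d\Lambda(t)$. Implicit differentiation shows that the derivative of $S_p\Lambda(x)$ at $s=0$ is $\int w_x(t)\chi(t)d\Lambda(t)$, where

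$$w_x(t)=\mathbf e^\top A^{-1}h^{-1}\mathbb P_n\{K(u)Ue^{\hat\vartheta^\top U}Y(t)\}.$$

We have $\int w_xd\Lambda=\mathbf e^\top A^{-1}A\mathbf e=1$. By Lemma 1 and (A.1), $w_x(t)=P(t|x)/\bar P(x)+o_p(1)$ uniformly. Thus, with probability tending to one, $w_x(t)\ge1-\rho$ for all $x$, $t$ and $\Lambda$.

The measures $w_xd\Lambda$ are then probability measures with the common component $(1-\rho)d\Lambda$. This is Doeblin's condition, and it bounds the oscillation in $x$ of the derivative by $\rho(\sup\chi-\inf\chi)$. The same holds at every $s$ after renormalizing $\Lambda$. Integrating over $s\in[0,1]$ gives, for $d\Lambda'=e^{-\chi}d\Lambda$,

$$\inf\chi\le S_p\Lambda'-S_p\Lambda\le\sup\chi,\qquad \operatorname{osc}(S_p\Lambda'-S_p\Lambda)\le\rho(\sup\chi-\inf\chi). \tag{A.2}$$

*Step 3. Contraction.* By (2), $d\Lambda_{\eta'}=e^{-\chi}d\Lambda_\eta$, where $\chi(t)$ is the log ratio of the two risk-set sums. It lies between $\min(\eta'-\eta)$ and $\max(\eta'-\eta)$. So (A.2) gives the contraction, and also shows that $\mathcal T_p$ preserves order. Banach's theorem, applied modulo constants, gives existence, uniqueness and convergence.

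At the true link, $\Lambda_\psi\to\Lambda_0$ uniformly in probability. Hence (A.1) gives $\mathcal T_p\psi=\psi+o_p(1)$, and

$$\operatorname{osc}(\hat\psi-\psi)\le(1-\rho)^{-1}\operatorname{osc}(\mathcal T_p\psi-\psi)=o_p(1).\qquad ∎$$

### A.3. Proof of Theorem 2

Now $r_n=o(h)$. Steps 1 and 2 hold uniformly in $\Lambda\in\mathcal L$. By (C3), the functions $a$, $a'$ and $a''$ are bounded and equicontinuous over this class. Put $R=\delta-\Lambda(\tilde T)e^{a(X)}$, so that $E(R\mid X)=0$.

*Step 1. Expansion of the fit.* At $\vartheta^0=(a(x),ha'(x))^\top$, Taylor's formula and Lemma 1 give

$$L'(\vartheta^0)=h^{-1}\mathbb P_n\{K(u)UR\}+\tfrac12h^2a''(x)f(x)\pi(x)\int_{\mathcal Z(x)}K(u)Uu^2du+o_p(h^2).$$

The first term is $O_p(r_n)$. By (A.1), $\hat\vartheta-\vartheta^0=O_p(r_n+h^2)$. The Hessian between these two points is therefore $-f\pi\Omega+O_p(h)$. It follows that

$$S_1\Lambda(x)-a(x)=\frac{\zeta(x)}{f(x)\pi(x)}+\tfrac12h^2\mu(x)a''(x)+o_p(h^2). \tag{A.3}$$

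Here $\mu(x)$ is bounded and equals $\mu$ on $[h,1-h]$, and

$$\zeta(x)=\mathbb P_n\{J_x(X)R\},\qquad J_x(X)=h^{-1}K(u)\,\mathbf e^\top\Omega(x)^{-1}U.$$

*Step 2. The total fitted count.* The functions $hJ_x$ and $h^2\partial_xJ_x$ have uniformly bounded total variation. Lemma 1 gives $|\zeta|+h|\zeta'|=O_p(r_n)$ uniformly. Split $[0,1]$ into $O(1/h)$ intervals of length at most $h$ and apply Lemma 1 on each. This gives

$$\mathbb P_n\Big\{\Lambda(\tilde T)\frac{e^{a}\zeta}{f\pi}(X)\Big\}=\int_0^1\zeta(x)dx+O_p(r_n^2).$$

The function $g(x')=\int_0^1J_x(x')dx-1$ vanishes on $[2h,1-2h]$ and has uniformly bounded total variation on $[0,1]$. Hence

$$\int_0^1\zeta(x)dx-\mathbb P_nR=\mathbb P_n\{g(X)R\}=O_p(hr_n).$$

Expanding the exponential and using (A.3), we obtain

$$\mathbb P_n\{\Lambda(\tilde T)e^{S_1\Lambda(X)}\}-\mathbb P_n\delta=\tfrac12\mu h^2\int_0^1a''f\pi\,dx+o_p(h^2). \tag{A.4}$$

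Take $\Lambda=\Lambda_{\hat\psi}$, shifting $\hat\psi$ so that $\Lambda(\tau)=1$. By (2), $\mathbb P_n\{\Lambda(\tilde T)e^{\hat\psi(X)}\}=\mathbb P_n\delta$. The left side of (A.4) is thus $(e^{c_n}-1)\mathbb P_n\delta$. Theorem 1 gives $\Lambda\to\Lambda_0/\Lambda_0(\tau)$, and hence $a''\to\psi''$, in probability. This proves the expansion of $c_n$.

A root of $\mathcal T_1\eta=\eta$ would be a solution with constant zero. For $b\neq0$, uniqueness rules this out.

*Step 3. The pinned algorithm.* For any $\eta$,

$$c_n\le\max_i(\mathcal T_1\eta-\eta)(X_i). \tag{A.5}$$

To see this, let $s=\max_i(\hat\psi-\eta)(X_i)$. Order preservation gives $\hat\psi+c_n\le\mathcal T_1\eta+s$. Evaluate this where the maximum $s$ is attained.

Suppose the pinned algorithm converges to $\eta$. By continuity, $\mathcal T_1\eta=\eta$ at $X_1,\dots,X_{n-1}$. Put $\eta'=\max(\eta,\mathcal T_1\eta)$, which can differ from $\eta$ only at $X_n$.

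With probability tending to one, $\operatorname{osc}(\mathcal T_1\eta)$ is bounded by a constant, by (A.1), and at least $p_*n/2$ subjects are at risk at $\tau$. Passing from $\eta$ to $\eta'$ therefore multiplies each risk-set sum by at most $1+O(1/n)$. By (A.2),

$$\mathcal T_1\eta'\le\mathcal T_1\eta+O(1/n)\le\eta'+O(1/n).$$

Now (A.5) gives $c_n\le O(1/n)$. For $b>0$ this contradicts the expansion, since $nh^2\to\infty$. None of the events used depends on the initial value. ∎

### A.4. Lemmas for Theorems 3 and 4

Let $p=1$. Definitions (2) and (3) make sense for any finite measure in place of $\mathbb P_n$, and rescaling that measure does not change $\mathcal T_1$. We speak of numbers of subjects even when the masses are not integers.

A *group* consists of all subjects with a given covariate value $x$. It has size $m$, failure count $d>0$, exposure $V=\sum\Lambda(\tilde T_i)$ and *excess*

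$$\Delta=V\exp\{S_1\Lambda(x)\}-d.$$

A *cluster* is a set of groups at distance at least $h$ from all other groups. We use three kinds.

| Cluster | Relative positions, in units of $h$ | Failure counts | Coefficients $(c_1,c_2,c_3)$ |
|---|---|---|---|
| Ballast | two points less than $1$ apart | any positive numbers | none |
| Brace | $0,\ 3/4,\ 3/2$ | $D,\ D,\ D$ | $(-1/2,\ 1,\ -1/2)$ |
| Gate | $0,\ 5\ell/6,\ \ell$, with $0<\ell<1$ | $1,\ H,\ H$ | $(1,\ -6,\ 5)$ |

In a brace or gate, $\sum c_j=\sum c_jx_j=0$. Put $\xi=\sum_jc_j\log(V_j/d_j)$.

**Lemma 2.** For positive exposures, the fit at each group exists and is unique. Moreover:

(a) Both excesses in a ballast are zero.

(b) In a brace, $\Delta_1=\Delta_3=0$ and $\Delta_2=D(e^\xi-1)/(1+\omega e^\xi)$, where $\omega=K(0)/\{2K(3/4)\}$.

(c) Given $\sigma'\in(0,1)$, there are a rational $\ell$ and an integer $H$, depending only on $K$ and $\sigma'$, such that a gate has the following properties. Its excesses are bounded uniformly in $\xi$. The excess $\Delta_1$ increases with $\xi$ and lies between $0$ and $e^\xi-1$, and $\Delta_3\ge-\sigma'$. For $\xi\le17$,

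$$|\Delta_1-(e^\xi-1)|\le\sigma',\qquad|\Delta_2|\le H/2,\qquad|\Delta_3|\le\sigma'.$$

*Proof.* Each window gives positive weight to at least two groups, and all groups have failures. So (3) is strictly concave and tends to $-\infty$ as $|\vartheta|\to\infty$.

In the fit at group $i$, let $\kappa_{ij}$ be the kernel weight of group $j$ and $\mu_{ij}$ its fitted count. The score equations say that the vector $\{\kappa_{ij}(\mu_{ij}-d_j)\}_j$ is orthogonal to the constants and to $(x_j)_j$. With two groups in the window it vanishes. With three, it is a multiple of $(c_j)_j$, and linearity of the fit gives

$$\sum_jc_j\log(\mu_{ij}/d_j)=\xi.$$

This proves (a) and the claim about the ends of a brace. At its middle, the fitted counts are $D(1-\omega t)$, $D(1+t)$ and $D(1-\omega t)$, with $(1+t)/(1-\omega t)=e^\xi$. This proves (b).

For a gate, put $t_i=\mu_{i1}-1$. Then

$$\log(1+t_i)-6\log\Big(1-\frac{6\kappa_{i1}t_i}{\kappa_{i2}H}\Big)+5\log\Big(1+\frac{5\kappa_{i1}t_i}{\kappa_{i3}H}\Big)=\xi. \tag{A.6}$$

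All three terms increase with $t_i$ and vanish at zero. Hence $t_i$ increases with $\xi$ and lies between $0$ and $e^\xi-1$. Also

$$\Delta_1=t_1,\qquad\Delta_2=-6K(5\ell/6)t_2/K(0),\qquad\Delta_3=5K(\ell)t_3/K(0).$$

First choose $\ell$ so close to $1$ that $5e^{17}K(\ell)/K(0)\le\sigma'$. Then let $H\to\infty$. The last two terms of (A.6) tend to zero uniformly over $\xi\le17$, which gives the stated estimates. Boundedness for all $\xi$ follows from the first score equation, since it implies $K(0)\mu_{ii}\le\sum_j\kappa_{ij}d_j$. ∎

**Networks.** A network has nodes $v=1,\dots,N$. Each node has two input nodes $v'$ and $v''$, possibly equal, and a threshold $\theta_v\in\{1,4\}$. Each node is used as an input at most six times. Define

$$\Phi_v(q)=\tfrac13\{1+(\theta_v/q_{v'})^5+(\theta_v/q_{v''})^5\},\qquad\mathcal C=[1/4,2^{20}]^N.$$

If all $q_v\ge1/4$, then every point within sup-distance $1/25$ of $\Phi(q)$ lies in $\mathcal C$.

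**The design.** Fix $\sigma\in(0,1/50]$, and take $\ell$ and $H$ from Lemma 2 with $\sigma'=2^{-30}\sigma$. Let $D\ge N^4$ be a large integer, and put $\epsilon=D^{-3}$ and $M=3\log D$. Each group receives a *level* $k\in\{0,\dots,2N\}$. Level $2v-1$ represents node $v$, and the even levels provide a fixed frame. Each brace or gate also receives a constant $\alpha$. The clusters are as follows.

1. For each even $k\ge2$, there is a brace with levels $(k-2,k,k-2)$ and $\alpha=1$.
2. For each node $v$, there is a gate with levels $(2v-1,2v,2v)$ and $\alpha=1$.
3. For each of the two inputs $w$ of $v$, there is a gate with levels $(2v-1,k,2w-1)$ and $\alpha=\theta_v^5$. Here $k$ is an even integer within distance $1$ of $\{(2v-1)+5(2w-1)\}/6$.
4. Ballasts, each contained in one level, bring the total failure counts of the levels to $\bar d_0=D^4$ and $\bar d_k=D^2$ for $k\ge1$.

A measure *realizes* the design if it consists of these clusters and satisfies the following, with absolute implied constants.

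(R1) A group of level $k$ has $m\ge d/\epsilon$. Its failures occur by time $k+1$, and its other members are censored at $k+1$.

(R2) The number of failures in $(k,k+1]$ is $\bar d_k\{1+O(\epsilon)\}$.

(R3) In each brace or gate, with levels $(k_j)$, we have $\sum_jc_j\{\log(m_j/d_j)+Mk_j\}=\log\alpha+O(\epsilon)$.

The realization is *exact* if every failure of level $k$ occurs in $(k,k+1]$.

For a cumulative hazard $\Lambda$ on $[0,2N+1]$ with $\Lambda(1)>0$, define

$$y_k=\log\Lambda(k+1),\qquad z_k=y_k-y_0-kM,\qquad q_v=\exp(-z_{2v-1}).$$

Let $\mathcal B$ be the set of $\Lambda$ for which $q\in\mathcal C$ and $|z_k|\le kD^{-1/2}$ for all even $k$. Write $\Lambda^+=\Lambda_{S_1\Lambda}$ for the next Breslow estimate, with coordinates $y^+$, $z^+$ and $q^+$.

**Lemma 3.** There is $D_0=D_0(K,\sigma)$ such that the following hold for every realization with $D\ge\max(D_0,N^4)$.

(i) If $\Lambda\in\mathcal B$, then $|z_k^+|\le kD^{-1/2}-D^{-2}$ for even $k\ge2$, and

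$$q^+=q+3D^{-2}\{\Phi(q)-q+\varsigma\},\qquad\|\varsigma\|_\infty\le\sigma. \tag{A.7}$$

In particular, $\Lambda^+\in\mathcal B$.

(ii) If the realization is exact and $\eta$ is any $\epsilon$-solution, then the coordinates of $\Lambda_\eta$ satisfy $\|\Phi(q)-q\|_\infty\le\sigma$.

*Proof.* Implied constants depend only on $K$ and $\sigma$, and $o(1)$ refers to $D\to\infty$.

*Step 1. The excess of each level.* By (R1), a group of level $k$ has $V=me^{y_k}\{1+O(\epsilon)\}$. By (R3),

$$\xi=\log\alpha+\sum_jc_jz_{k_j}+O(\epsilon). \tag{A.8}$$

Let $\bar\Delta_k$ be the total excess of level $k$. For every $\Lambda$, Lemma 2 gives $\bar\Delta_0=O(N)$, and $\bar\Delta_k=O(1)$ for odd $k$. For even $k\ge2$ it gives

$$\bar\Delta_k=D\,\frac{e^{\xi_k}-1}{1+\omega e^{\xi_k}}+O(N),\qquad\xi_k=z_k-z_{k-2}+O(\epsilon). \tag{A.9}$$

Suppose in addition that $z_k=O(D^{-1/4})$ for all even $k$ and that all $q_v\ge1/4$. Then each gate has $\xi\le22\log2+o(1)\le17$. Apart from ballast, level $2v-1$ contains the first groups of three gates and the third groups of at most six. Therefore

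$$\big|\bar\Delta_{2v-1}-3\{\Phi_v(q)/q_v-1\}\big|\le9\sigma'+o(1). \tag{A.10}$$

*Step 2. Proof of (i).* The sum of $\exp\{S_1\Lambda(X_i)\}$ over level $k$ is

$$W_k=(\bar d_k+\bar\Delta_k)e^{-y_k}\{1+O(\epsilon)\}.$$

On $\mathcal B$, $y_{k+1}-y_k\ge M-O(1)$, so $W_{k+1}/W_k=O(\epsilon)$. By (R1), the risk-set sum is $W_k\{1+O(\epsilon)\}$ throughout $(k,k+1]$. By (R2), $\Lambda^+$ increases over this interval by $(\bar d_k/W_k)\{1+O(\epsilon)\}$. All earlier increments together are an $O(\epsilon)$ fraction of this one. Hence

$$y_k^+=y_k-\log(1+\bar\Delta_k/\bar d_k)+O(\epsilon).$$

Since $\bar\Delta_0/\bar d_0=O(\epsilon)$, we obtain

$$z_k^+=z_k-\log(1+D^{-2}\bar\Delta_k)+O(D^{-3}),\qquad k\ge1. \tag{A.11}$$

For odd $k$, (A.10) and (A.11) give (A.7).

For even $k\ge2$, the step in (A.11) is $O(D^{-1})$. This gives the required upper bound on $z_k^+$ when $z_k\le(k-1)D^{-1/2}$. Otherwise $z_k-z_{k-2}>D^{-1/2}$. As $N\le D^{1/4}$, (A.9) and (A.11) then give $z_k^+\le z_k-cD^{-3/2}$ for some $c>0$, which again suffices. The lower bound is symmetric.

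*Step 3. Balance equations for (ii).* Let $\Lambda=\Lambda_\eta$, which is not assumed to lie in $\mathcal B$. Define

$$F_k=\Lambda(k+1)\sum_{i:\ \text{level}>k}e^{\eta(X_i)},\qquad F_{-1}=F_{2N}=0.$$

By (2), the integral of the risk-set sum against $d\Lambda$ over $(k,k+1]$ is $\bar d_k$. Equivalently,

$$\sum_{i:\ \text{level }k}e^{\eta(X_i)}\Lambda(\tilde T_i)=\bar d_k+F_{k-1}-F_k .$$

Since $\eta$ is an $\epsilon$-solution, there is a constant $c$ such that, for all $k$,

$$\bar d_k+\bar\Delta_k=e^{c+O(\epsilon)}(\bar d_k+F_{k-1}-F_k).$$

Summing over $k$ gives $c=O(\epsilon+ND/D^4)=O(D^{-11/4})$. Consequently

$$\bar\Delta_k=F_{k-1}-F_k+O(D^{-3/4}),\qquad k\ge1. \tag{A.12}$$

At least half of each group above level $k$ stays at risk throughout $(k+1,k+2]$. So (2) also gives

$$0\le F_k\le\frac{2D^2}{D^3\exp(z_{k+1}-z_k)-1},\qquad 0\le k<2N. \tag{A.13}$$

*Step 4. The even levels.* By (A.12), there is a constant $B$ with $|F_{k-1}-F_k|\le B$ for odd $k$. We show by downward induction that all $F_k\le B+1$.

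This holds for $k=2N$. Suppose it holds for an even $k\ge2$. Then (A.12) gives $\bar\Delta_k\ge-B-2$, and (A.9) gives $z_k-z_{k-2}\ge-1$. So one of $z_k-z_{k-1}$ and $z_{k-1}-z_{k-2}$ is at least $-1/2$. By (A.13), $\min(F_{k-1},F_{k-2})\le1$. Both are therefore at most $B+1$, which completes the induction.

Now (A.9) and (A.12) give $z_k-z_{k-2}=O(N/D)$. Hence $z_k=O(D^{-1/2})$ for all even $k$.

*Step 5. The odd levels.* Let $k=2v-1$, and suppose $q_v<1/4$. The gate in item 2 of the design has $\xi\ge\log4-o(1)$, so it contributes at least $3-\sigma'-o(1)$ to $\bar\Delta_k$. The other two first groups contribute more than $-1$ each, and the third groups at least $-6\sigma'$ in total. Thus $\bar\Delta_k\ge1/2$. But $F_{k-1}=o(1)$ by (A.13), so (A.12) gives $\bar\Delta_k\le o(1)$. This is a contradiction.

Hence all $q_v\ge1/4$, and (A.10) applies. Also $F_k=o(1)$ by (A.13), so $\bar\Delta_k\ge-o(1)$. By (A.10), $q_v\le2\Phi_v(q)\le2^{21}$. A further use of (A.13) now gives $F_{k-1}=o(1)$, so $\bar\Delta_k=o(1)$. Multiplying (A.10) by $q_v/3$ proves (ii). ∎

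**Lemma 4.** Consider the network with $N=3$, $\theta_v=1$ and $v'=v''=v-1$ modulo 3. Let $\operatorname{dist}(q)$ be the Euclidean distance from $q$ to the diagonal $q_1=q_2=q_3$. There is $\sigma_0>0$ such that a sequence in $\mathcal C$ cannot converge if $\operatorname{dist}(q^{(0)})\ge1/100$ and, for some fixed $s\in(0,\sigma_0]$,

$$q^{(j+1)}=q^{(j)}+s\{\Phi(q^{(j)})-q^{(j)}+\varsigma_j\},\qquad\|\varsigma_j\|_\infty\le\sigma_0.$$

*Proof.* Put $\varphi(x)=(1+2x^{-5})/3$. The flow $\Psi_t$ of $\dot q_v=\varphi(q_{v-1})-q_v$ maps $\mathcal C$ into itself. Since $\varphi\circ\varphi\circ\varphi$ is decreasing, the only equilibrium is $\mathbf 1=(1,1,1)$. Trajectories on the diagonal stay there and tend uniformly to $\mathbf 1$.

Along such a trajectory, write $x(t)$ for the common coordinate. The variational equation $\dot\zeta_v=\varphi'(x(t))\zeta_{v-1}-\zeta_v$ preserves the plane $\sum\zeta_v=0$. In that plane $\sum\zeta_v\zeta_{v-1}=-|\zeta|^2/2$, so

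$$\frac{d}{dt}\log|\zeta|=-1-\tfrac12\varphi'(x(t))\longrightarrow\tfrac23 .$$

Choose $t_0$ so that the linearized flow expands this plane by a factor of at least 4 along every diagonal trajectory in $\mathcal C$. By compactness, $\operatorname{dist}(\Psi_{t_0}q)\ge3\operatorname{dist}(q)$ in a neighborhood of the diagonal. Outside that neighborhood, $\operatorname{dist}(\Psi_{t_0}q)$ is bounded away from zero, because a trajectory off the diagonal never meets it. Hence there is $r\in(0,1/100]$ such that

$$\operatorname{dist}(q)\ge r\quad\Longrightarrow\quad\operatorname{dist}(\Psi_{t_0}q)\ge3r .$$

By Gronwall's inequality, $\lfloor t_0/s\rfloor$ steps of the recursion differ from $\Psi_{t_0}$ by $O(\sigma_0)$. For small $\sigma_0$ it follows that $\operatorname{dist}(q^{(j)})\ge r$ infinitely often. A limit, however, would satisfy $\|\Phi(q)-q\|_\infty\le\sigma_0$. For small $\sigma_0$ it would then lie within $r/2$ of $\mathbf 1$, a contradiction. ∎

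### A.5. Proof of Theorem 3

Use the network of Lemma 4, with $\sigma\le\min(\sigma_0/2,1/50)$. Take $D$ large enough for Lemma 3 and with $3D^{-2}\le\sigma_0$. The levels are $0,\dots,6$, and $\tau=7$.

*Step 1. A Cox model with a discrete covariate.* There are nine gates and three braces. Give each level two ballasts of width $h/2$, one in $[0,1/4]$ and one in $[3/4,1]$. Place consecutive clusters exactly $h$ apart, with the first group at $0$ and the last at $1$.

For $h\le1/50$, these clusters and their gaps leave a free length greater than $2h$. Fill it with further ballasts of level 0, of suitable widths and with total failure mass 1. Every $x\in[0,1]$ then has at least two groups at distance less than $h$.

Choose a smooth $\lambda_0\ge0$ that vanishes on each $[k+1/2,k+1]$ and has $\Lambda_0(k+1)=\epsilon^{8-k}$. A group at $x$ of level $k$ has hazard $e^x\lambda_0(t)$, censoring time $k+1$, and mass

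$$m=d\big/\{1-\exp(-e^x\epsilon^{8-k})\}.$$

Call the resulting measure $\mathbb Q$. Conditions (R1) and (R2) hold because the failure probabilities are at most $\epsilon$ and $\Lambda_0(k)\le\epsilon\Lambda_0(k+1)$. Moreover,

$$\log(m/d)+Mk=8M-x+O(\epsilon).$$

Since $\sum c_j=\sum c_jx_j=0$ and every $\alpha$ equals 1, (R3) holds as well.

*Step 2. The initial value.* Let $A_k$ be the average of $e^{-x}$ over the groups of level $k$, weighted by their failure counts. The two designated ballasts carry all but an $O(1/D)$ fraction of this weight. Divide the weight between them so that $A_1=e^{-0.4}$ and $A_k=e^{-0.5}$ for $k\ne1$.

For $\eta=0$, the risk-set sum on $(k,k+1]$ is $\bar d_kA_k\epsilon^{k-8}\{1+O(\epsilon)\}$. As in Step 2 of Lemma 3,

$$\Lambda_\eta(k+1)=A_k^{-1}\epsilon^{8-k}\{1+O(\epsilon)\}.$$

Thus $z_k=O(\epsilon)$ for even $k$, and $q=(e^{0.1},1,1)+O(\epsilon)$. The constraints defining $\mathcal B$ on $q,z_2,z_4,z_6$ hold strictly, and $\operatorname{dist}(q)>1/100$.

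*Step 3. Stability under perturbation.* Normalize $\mathbb Q$ to a probability. For laws with $X\in[0,1]$ and $\tilde T\le7$, define

$$\|\mathbb Q'-\mathbb Q\|=\sup|(\mathbb Q'-\mathbb Q)\{g(X)W\}|.$$

The supremum is over $W=Y(t)$ or $\delta Y(t)$, and over $g$ with supremum norm and Lipschitz constant at most 1.

Consider $\Lambda\in\mathcal B$ with $\Lambda(1)=1$. Under $\mathbb Q$, the group exposures lie in a compact subset of the positive orthant. By Step 1, the maximizer of (3) exists at every $x\in[0,1]$, has a nonsingular Hessian, and depends continuously on $x$ and the exposures. The fitted curves therefore form a relatively compact subset of $C[0,1]$.

Let $\|\mathbb Q'-\mathbb Q\|\to0$. Since $\Lambda(\tilde T)=\int Y\,d\Lambda$ and $\Lambda(7)$ is bounded, (3) and its first two derivatives converge uniformly in $x$, $\Lambda$ and bounded $\vartheta$. By concavity, the fits under $\mathbb Q'$ exist uniquely and converge uniformly.

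The risk-set sums then converge uniformly and stay bounded away from zero on $[0,7]$. Integration by parts in (2) shows that $\Lambda^+$ converges uniformly too. The same is true of the Breslow estimate at $\eta=0$.

Hence there is a neighborhood of $\mathbb Q$ in which the conclusions of Step 2 hold, $\mathcal B$ is invariant, and (A.7) holds with $2\sigma$ in place of $\sigma$. For every law in this neighborhood, the centered iterates from zero exist and are bounded. By Lemma 4, their coordinates $q$ do not converge. Since $q$ is a continuous function of the iterate, the iterates do not converge either.

*Step 4. A smooth model.* In the law of $(X,C)$, replace each covariate atom by a narrow smooth density on $[0,1]$. Mix in a small component in which $X$ is uniform and $C=7$. Keep the hazard $e^x\lambda_0(t)$. If the densities are narrow enough and the component small enough, this law lies in the interior of the neighborhood from Step 3. By the Glivenko–Cantelli theorem, its empirical measure almost surely lies there for all large $n$.

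Finally, spread each censoring atom at an integer $k<7$ smoothly over $[k-1/2,k]$. No failures occur in these intervals, so the iteration is unchanged. The resulting model satisfies (C2) and (C3). ∎

### A.6. Proof of Theorem 4

*Step 1. Data of polynomial size.* Given a network, take $\sigma=1/50$ and $D=\lceil\max(D_0,N^4)\rceil$. Use one ballast per level, and choose the ratios $m/d$ as follows.

- In a ballast, both ratios are $e^M$.
- In a brace, they are $(e^{3M},e^M,e^{3M})$.
- In a gate, they are $(\alpha e^{(7-\nu)M},e^{7M},e^{7M})$, where $\nu=\sum c_jk_j$.

Here $\nu$ is an integer with $|\nu|\le6$, and $e^M=D^3$. So all group sizes are integers, and (R3) holds without error. Put the failures of level $k$ at distinct rational times in $(k,k+1)$, and censor its other subjects at $k+1$. This is an exact realization with $O(D^{40})$ subjects. Its $6N+1$ clusters fit in $[0,1]$ for any $h\le1/(20N)$.

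Multiplying all counts by a common integer only rescales the design. For part (i), use the factor $D^{\lceil3/\gamma\rceil}$. Then $n^{-\gamma}\le\epsilon$, and $n$ remains polynomial in $N$.

*Step 2. Admissibility.* The fits exist by Lemma 2. Consider the functions $\Lambda\in\mathcal B$ that increase only by jumps at failure times and have $\Lambda(1)=1$. They form a nonempty compact convex set in a finite-dimensional space. By Lemma 3(i), the continuous map $\Lambda\mapsto\Lambda^+/\Lambda^+(1)$ sends this set into itself. Brouwer's theorem gives a fixed point, and then $\eta=S_1\Lambda$ is a solution.

On $\mathcal B$, every $\xi$ is bounded. By Lemma 2, each fitted count $d+\Delta$ is then within a constant factor of $d$. Thus $\eta=-\log(m/d)-y_k+O(1)$ at each group. Hence $\operatorname{osc}(\eta)=O(NM)$, which is at most $n$ when $D_0$ is large.

*Step 3. The reduction.* The problem Pure-Circuit has variables taking values in $\{0,1,\bot\}$. Each variable is the output of exactly one constraint, and there are two types.

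- NOR has two inputs and one output. If both inputs are 0, the output must be 1. If either input is 1, the output must be 0.
- PURIFY has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding a satisfying assignment is PPAD-complete (Deligkas, Fearnley, Hollender and Melissourgos, 2022).

Suppose $\|\Phi(q)-q\|_\infty\le1/10$. The definition of $\Phi$ gives

$$\min(q_{v'},q_{v''})\le\theta_v/2\ \Longrightarrow\ q_v\ge8,\qquad\min(q_{v'},q_{v''})\ge2\theta_v\ \Longrightarrow\ q_v\le1/2. \tag{A.14}$$

Read $q_v\le1/2$ as 1, $q_v\ge8$ as 0, and anything else as $\bot$. A node with threshold 1 then enforces NOR. A node whose two inputs coincide negates the values 0 and 1, with either threshold.

For PURIFY with input $w$, use two negating nodes that both read $w$, with thresholds 1 and 4. Negate each once more to obtain the two outputs. By (A.14), the first output lies in $\{0,1\}$ when $q_w\ge2$, and the second does when $q_w\le2$. Both outputs reproduce an input in $\{0,1\}$.

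To limit how often a node is used, follow each variable by a chain of double negations, and let each constraint read its own copy. Copies preserve the values 0 and 1, so the original constraints still hold. Each node is now used as an input at most six times. The network has size linear in that of the instance.

Apply Step 1 to this network. By Lemma 3(ii), any $n^{-\gamma}$-solution $\eta$ gives a vector $q$ with $\|\Phi(q)-q\|_\infty\le1/50$. Evaluating (2) on the logarithmic scale computes $q$ to any fixed accuracy in polynomial time. Since $\Phi$ has an absolute Lipschitz constant on $[1/4,\infty)^N$, this gives a rational vector with residual at most $1/10$. That vector decodes to a satisfying assignment, which proves (i).

*Step 4. Many solutions.* Take $N/2$ disjoint pairs of nodes, in which each node negates its partner with threshold 1. In each pair, restrict one coordinate to $[1/4,1/2]$ and the other to $[8,2^{20}]$. This gives $2^{N/2}$ disjoint boxes.

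For $q$ in one of these boxes, every point within $\sigma$ of $\Phi(q)$ lies in the same box. By (A.7), the corresponding subset of $\mathcal B$ is invariant, and Step 2 gives a solution in it. These solutions have different $q$, so no two differ by a constant. Without the multiplication of counts, $n=O(N^{160})$. This proves (ii). ∎

### A.7. Proof of Proposition 1

For $p=0$,

$$\mathcal T_0\eta(x)=\log\mathbb P_n\{K(u)\delta\}-\log\mathbb P_n\{K(u)\Lambda_\eta(\tilde T)\}.$$

This map preserves order and commutes with adding constants. As in Crandall and Tartar (1980), it follows that

$$\min(\eta'-\eta)\le\mathcal T_0\eta'-\mathcal T_0\eta\le\max(\eta'-\eta).$$

So $\mathcal T_0$ is nonexpansive in the norm $\operatorname{osc}$ on functions modulo constants. It maps the ball of radius $n$ about the given solution into itself, and that ball contains zero.

Cominetti, Soto and Vaisman (2014) proved the following for a nonexpansive self-map of a convex set of diameter $B$ in any normed space. After $j$ averaged steps with weight $1/2$, the fixed-point residual is at most $2B/\sqrt{\pi j}$. Taking $B=2n$ completes the proof. ∎
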